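\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal occupancy of homogeneous queueing systems under
randomized scheduling with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a server of rate $n$ that is shared by $n$ queues, each with
Poisson arrivals of rate $\lambda=1-\eps$. At each decision the server
has access to $d\ge2$ connected queues sampled uniformly at random, and
to $m$ queues whose addresses it has retained from earlier decisions.
We determine the least mean occupancy per queue over all such policies
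in the limit $n\to\infty$. If channels are always connected, it equals
the $(m+2)$-fold iterated logarithm of $1/\eps$ divided by $\ln d$, up
to an absolute additive constant. Thus each retained address applies
one more logarithm. Policies that always serve a longest accessible
queue do not realize this gain. If channels are connected independently
at each decision with probability $q<1$, the least occupancy is the
positive part of $\log_d\big(\ln(1/\eps)/(m+1)\big)$, up to an additive
constant that depends only on $q$. In that case any fixed amount of
memory improves on the memoryless LCQ($d$) policy by at most a
constant.
\end{abstract}

\section{Introduction}

We ask how short queues can be kept by a scheduler that has access to
only a few of them at a time. The question arises when one transceiver
serves a large population of stations, so that comparing all backlogs
before every transmission is too costly. Two inexpensive substitutes
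are common: drawing a few random samples, and remembering a few good
candidates from earlier decisions. This paper quantifies what each of
them is worth in a symmetric system.

Tassiulas and Ephremides~\cite{TE} showed that serving a longest
connected queue (LCQ) is optimal for symmetric on/off channels, and the
total backlog under that policy stays bounded as the number $n$ of
queues grows~\cite{AD,Neely}. Alanyali and Dashouk~\cite{AD} introduced
the variant LCQ($d$), which serves the longest of $d$ randomly sampled
connected queues. They proved that at load $\lambda$ the equilibrium
fraction of queues with $k$ or more packets tends to $v^*_k$, where
$v^*_0=1$ and $v^*_k=1-(1-\lambda v^*_{k-1})^{1/d}$. For $d\ge2$ and
$\eps=1-\lambda\to0$ this recursion gives a mean occupancy of
$\log_d\ln(1/\eps)+O(1)$. Dieker and Suk~\cite{DS} obtained fluid and
diffusion limits for the same policy when all queues are connected and
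$d$ grows with $n$.

The combination of sampling and memory goes back to
Tassiulas~\cite{Tas}; see~\cite{JM} for its heavy-traffic behavior in
switches. It has been studied most closely in load balancing, where
Mitzenmacher, Prabhakar and Shah~\cite{MPS} considered $d$ fresh samples
together with $m$ remembered ones. In the results of~\cite{MPS,LN,LSS}
memory acts much like additional samples: it produces or improves a
doubly logarithmic law, but does not go beyond one. Gamarnik, Tsitsiklis
and Zubeldia~\cite{GTZ} showed that symmetric dispatchers with few
messages and little memory cannot make delay vanish at a fixed load. To
our knowledge the optimal occupancy of scheduling with $d$ samples and
$m$ addresses has not been determined, and for fixed $d$ and $m$ no such
policy was known to improve on the order $\ln\ln(1/\eps)$.

Here we adopt the model of~\cite{AD} with $d\ge2$, give the scheduler
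$m$ registers that each hold the address of one queue, and optimize over
all policies. Write $\Log y=\max\{1,\ln y\}$, and let $\Log^{(j)}$ be the
$j$-fold iterate of $\Log$. We establish that if all channels are always
connected then, as $n\to\infty$, the least mean occupancy per queue lies
between
\[
\frac{\Log^{(m+2)}(1/\eps)}{\ln d}-9
\qquad\mbox{and}\qquad
\frac{\Log^{(m+2)}(1/\eps)}{\ln d}+13
\]
for every $d\ge2$, $m\ge0$ and $\lambda<1$
(Theorems~\ref{thm.lower} and~\ref{thm.upper}). An additional sample
therefore changes a constant factor, whereas an additional register
applies a further logarithm. Two samples and one register achieve order
$\ln\ln\ln(1/\eps)$, which no fixed number of samples can achieve alone.
For comparison, routing to the shortest of $d$ sampled queues leads to
occupancy of order $\ln(1/\eps)$~\cite{VDK,Mitz}.

The gain requires giving up the principle behind LCQ. For fixed $d$ and
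$m$, a policy that always serves a longest accessible queue has
occupancy at least of order $\ln\ln(1/\eps)/\ln\ln\ln(1/\eps)$, however
it manages its registers (Proposition~\ref{prop.greedy}). Our policy
instead keeps a small fraction of the queues long on purpose, stores one
of them, and draws on it when the samples have nothing to offer. If such
occasions are rare, the stored queue is almost always replaced before it
runs out. The second register insures in the same way against the
failures of the first, using queues that are fewer and longer, and so
on.

Channel fluctuations remove this effect. If each queue is connected
independently at each decision with probability $q<1$, we show that the
least occupancy is
\[
\log_d^+\frac{\ln(1/\eps)}{m+1}+O(1),
\]
where $\log_d^+=\max\{0,\log_d\}$ and the error depends only on $q$
(Theorem~\ref{thm.fading}). So under fading LCQ($d$) is within an
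additive constant of optimal for every fixed $m$.

The lower bound for steady channels is a layered induction in the spirit
of Azar et al.~\cite{ABKU}. It is combined with the observation that $m$
stored lengths cannot occupy $m+1$ separated scales. The upper bounds use
a Lyapunov function that is a smoothed maximum of partial backlogs.
Holding safety stocks to prevent idling is a familiar device in
heavy-traffic control~\cite{BW}, and our estimate for the registers uses
a hierarchy of bad blocks of the kind found in~\cite{Gacs}.

Section~\ref{sec.model} specifies the model.
Sections~\ref{sec.lower} and~\ref{sec.upper} give the lower and the upper
bound for steady channels, and Section~\ref{sec.fading} treats fading
channels. Section~\ref{sec.final} collects consequences and limitations.

\section{Queueing Model}\label{sec.model}

Each of $n$ initially empty queues receives an independent Poisson stream
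of packets of rate $\lambda=1-\eps\in(0,1)$. As
in~\cite[Section~3]{AD}, scheduling instants form a Poisson process of
rate $n$; we call them \emph{slots}. In each slot every queue is
\emph{connected} with probability $q\in(0,1]$, independently of the other
queues and of the past. If some queue is connected, then $d\ge2$
\emph{samples} are drawn uniformly and with replacement from the
connected queues. Channels are called \emph{steady} if $q=1$ and
\emph{fading} if $q<1$.

The scheduler has $m\ge0$ registers, each holding the address of a
\emph{stored} queue. It may choose their initial contents. A queue is
\emph{accessible} in a slot if it is sampled or stored. In each slot a
\emph{policy} removes one packet from at most one accessible connected
queue, and refills the registers with addresses of accessible queues. A
slot in which no packet is removed is \emph{wasted}. Decisions may be
randomized and may depend on the entire past, including the lengths of
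all queues. Our lower bounds hold in this generality. The policies that
we construct look only at the accessible queues and have no memory other
than the registers.

We observe the system at its events, which are called \emph{steps}. Each
step is independently a slot with probability $1/(1+\lambda)$, and is
otherwise an arrival to a uniformly chosen queue. Let $\cF_t$ be the
history through step $t$, let $Q_i(t)$ be the length of queue $i$ after
that step, and let
\[
x(t)=\frac1n\sum_{i=1}^nQ_i(t),\qquad
F_k(t)=\frac1n\sum_{i=1}^n1\{Q_i(t)\le k\}.
\]
For a nonnegative process $y$ put
$\av{y}=\limsup_{t\to\infty}t^{-1}\sum_{s<t}E[y(s)]$. The
\emph{occupancy} of a policy is $\av{x}$. Events occur at a constant
rate, so for an ergodic Markovian policy this is the equilibrium mean
queue length, and $\av{x}/\lambda$ is the mean packet delay. We denote by
$B_n$ the infimum of the occupancy over all policies.

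The symbol $o(1)$ stands for terms that vanish as $n\to\infty$ with the
other parameters fixed, uniformly in time, state and policy. Given that
some queue is connected, each sample is uniform over all queues. If a set
of $Fn$ queues is determined before a slot, then for $l\le d$
\begin{equation}\label{eq.sample}
P(\mbox{the first $l$ samples lie in the set})=F^l+o(1),
\end{equation}
also conditionally on the channel states of the stored queues. This
follows from Chebyshev's inequality applied to the numbers of connected
queues inside and outside the set. Likewise, the probability that two
samples coincide or that a stored queue is sampled is $o(1)$. For $q=1$
there is no error term in~(\ref{eq.sample}).

\section{Steady channels: arbitrary policies}\label{sec.lower}

Throughout this section $q=1$.

\begin{theorem}\label{thm.lower}
For $q=1$ and all $d\ge2$, $m\ge0$ and $\lambda\in(0,1)$,
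\[
\liminf_{n\to\infty}B_n\ \ge\ \frac{\Log^{(m+2)}(1/\eps)}{\ln d}-9 .
\]
\end{theorem}

A \emph{window} is a run of $n$ consecutive steps. Within a window we
count time from its start, so that it passes through the states at times
$0,1,\dots,n$. For $k\ge1$ let $nD_k(t)$ be the number of its first $t$
steps that serve a queue of length exactly $k$, and let $nD_0(t)$ be the
number that are wasted slots. Let $nU(\Gamma)$ be the number of steps in
the window that serve a queue of length greater than $\Gamma$.

A state is \emph{$(N,\Gamma)$-thin} if the stored queues of length at
most $\Gamma$ hold fewer than $N$ packets in total. In such a state the
registers cannot cover $N$ consecutive slots unless a queue longer than
$\Gamma$ is served. The first lemma shows that if thin states are
frequent and such services are rare, then slots must be wasted.

\begin{lemma}\label{lem.cascade}
Fix an integer $K\ge1$, a number $\theta\in(0,1]$, and pairs
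$(N_i,\Gamma_i)$, $i=0,\dots,K$, where $N_i$ is a positive integer and
$1\le\Gamma_i\le\infty$. Let
\[
P_i=\prod_{l=0}^i(dN_l),\qquad \eta_i=(\theta/256)^{P_i}.
\]
For any policy and any window, the following implication holds with
probability $1-o(1)$. If
\begin{enumerate}
\item[(i)] $x(0)\le K$,
\item[(ii)] at least $\theta n$ of the states at times $0,\dots,n-1$ are
$(N_i,\Gamma_i)$-thin for every $i$, and
\item[(iii)] $U(\Gamma_i)\le\eta_i$ for every $i$,
\end{enumerate}
then $D_0(n)\ge\eta_K$.
\end{lemma}

\begin{proof}
We use a fixed finite number of martingales with bounded increments. By
Doob's inequality, with probability $1-o(1)$ all of them stay below
$n^{2/3}$ in absolute value throughout the window. We argue on that
event.

For $-1\le k\le K$ define the nondecreasing function
$f_k(t)=F_k(0)+D_{k+1}(t)$; in particular $f_{-1}=D_0$. For $k\ge0$ the
quantity $n(f_k(t)-F_k(t))$ counts the arrivals to queues of length $k$
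up to time $t$. For $s<t$, step $s+1$ is such an arrival with conditional
probability at most $F_k(s)/2\le f_k(t)/2$. Since $t\le n$,
\begin{equation}\label{eq.persist}
F_k(t)\ge f_k(t)/2-o(1).
\end{equation}

Let $\chi_s$ indicate that the state at time $s$ is thin for all the
given pairs. Fix $i$, and write $k=K-i$ and $N=N_i$. Let $\xi_s$ indicate
that $\chi_s=1$ and that steps $s+1,\dots,s+N$ are slots all of whose
samples had length at most $k$ at time $s$. Then
\[
E[\xi_s\mid\cF_s]\ge\chi_s\big(F_k(s)^d/2\big)^N .
\]
Suppose $\xi_s=1$. No packet arrives during these $N$ slots, and any
queue served in them is either one of their samples or was stored at time
$s$. The stored queues of length at most $\Gamma_i$ can supply at most
$N-1$ packets. Hence one of the $N$ slots is wasted, or serves a queue of
length at most $k$, or serves a queue longer than $\Gamma_i$. A given slot
plays this role for at most $N$ values of $s$. Along each residue class
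modulo $N$ the variables $\xi_s-E[\xi_s\mid\cF_s]$ are martingale
differences. Therefore, for all $t\le n$,
\begin{equation}\label{eq.force}
\sum_{l=0}^{k}D_l(t)+U(\Gamma_i)\ \ge\
\frac1{nN}\sum_{s<t}\chi_s\big(F_k(s)^d/2\big)^N-o(1).
\end{equation}

Define $a_0=1/2$ and $a_{i+1}=\theta\,2^{-i-2}(a_i/4)^{dN_i}$ for
$0\le i\le K$, so that $a_{i+1}\le a_i/2$. With $y_i=\log_2(1/a_i)$ and
$P_{-1}=1$ we have
\[
\frac{y_{i+1}}{P_i}=\frac{y_i}{P_{i-1}}+\frac2{P_{i-1}}
+\frac{i+2+\log_2(1/\theta)}{P_i}.
\]
As $P_i\ge2^{i+1}$, summation gives
$y_{i+1}/P_i\le1+4+3+\log_2(1/\theta)$. That is, $a_{i+1}\ge\eta_i$.

Now assume (i)--(iii). For $0\le i\le K+1$ let $\tau_i$ be the first $t$
with $\sum_{s<t}\chi_s\ge(1-2^{-i})\theta n$; by (ii), $\tau_i\le n$. Say
that $i$ is \emph{reached} if $f_{K-i}(\tau_i)\ge a_i$. By (i),
$\sum_{k=0}^KF_k(0)\ge K+1-x(0)\ge1\ge\sum_ia_i$, so some index is
reached. Suppose that $i\le K$ is reached. By~(\ref{eq.persist}),
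$F_{K-i}(s)\ge a_i/2-o(1)$ for $s\ge\tau_i$. Since $1/N\ge2^{1-N}$ and
$d\ge2$, the right side of~(\ref{eq.force}) at $t=\tau_{i+1}$ is at least
\[
\frac{\theta\,2^{-i-1}}{N}\Big(\frac{(a_i/2)^d}{2}\Big)^{N}-o(1)
\ \ge\ 4a_{i+1}-o(1).
\]
Using $D_l\le f_{l-1}$ and $U(\Gamma_i)\le a_{i+1}$, we obtain for large
$n$
\[
\sum_{j=i+1}^{K+1}f_{K-j}(\tau_{i+1})\ \ge\ 2a_{i+1}\ \ge\
\sum_{j=i+1}^{K+1}a_j .
\]
Each $f_k$ is nondecreasing, so some $j>i$ is reached. It follows that
$K+1$ is reached, and so $D_0(n)\ge a_{K+1}\ge\eta_K$.
\end{proof}

\begin{lemma}\label{lem.window}
If a policy has occupancy less than $K-1$, then there is a window, with a
random start that is independent of the process, for which
\[
P(x(0)\le K)\ge1/K,\qquad E[D_0(n)]\le\eps,\qquad
E[U(\Gamma)]\le K/\Gamma\quad\mbox{for all }\Gamma\ge1 .
\]
\end{lemma}

\begin{proof}
In this proof time is counted from the start of the system. There are
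arbitrarily large $t$ with $E[x(t)]\le K$. Take such a $t$, and start the
window at a time $\sigma$ that is uniform on $\{0,\dots,t-n\}$. If $t$ is
large then $E[x(\sigma)]\le K-1$, and Markov's inequality gives the first
claim.

The expected number of wasted slots up to time $t$ is
$t\eps/(1+\lambda)+nE[x(t)]$. The number of services at lengths above
$\Gamma$ is at most the number of arrivals at lengths
$\lfloor\Gamma\rfloor$ or more, and step $s+1$ is such an arrival with
conditional probability at most
$x(s)/(2\lfloor\Gamma\rfloor)\le x(s)/\Gamma$. Each step lies in the
window with probability at most $n/(t-n+1)$. The other two claims follow
when $t$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Let $\beta=\liminf B_n$, which we may assume to be finite. Put
$K=\lfloor\beta\rfloor+2$, $\kappa=K+1$ and $\Delta=d^\kappa$. For
infinitely many $n$ some policy has occupancy less than $K-1$. Define
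\[
\Lambda_0=1,\qquad\Lambda_1=2^{24\Delta},\qquad
\Lambda_2=2^{\Lambda_1^2},\qquad
\Lambda_j=2^{\Lambda_{j-1}^{2\kappa}}\quad(j\ge3),
\]
and $M_b=\Lambda_1^{1/b}$ for $1\le b\le\kappa$.

We classify states by their registers. Let $\ell_1\le\dots\le\ell_m$ be
the stored lengths and $\ell_{m+1}=\infty$. Let $j\ge1$ be the least index
with $\ell_j>\Lambda_j$. Then $j-1$ of the stored lengths are at most
$\Lambda_{j-1}$, and the others exceed $\Lambda_j$. If $j\ne2$ the state
has \emph{type} $j$. If $j=2$ it has type $(2,b)$, where $b\le\kappa$ is
the largest index with $\ell_1\le M_b$. To each type we assign a weight
$\theta$ and pairs $(N_i,\Gamma_i)$, $0\le i\le K$, such that states of
that type are thin for all these pairs and
\begin{equation}\label{eq.check}
\log_2\Gamma_i\ \ge\ 2P_i\big(8+\log_2(1/\theta)\big),
\qquad\mbox{that is,}\qquad\Gamma_i^{-1/2}\le\eta_i .
\end{equation}

\emph{Type $j\ne2$.} Take $\theta=2^{-j}$, and let every pair be
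$(j\Lambda_{j-1},\Lambda_j)$. Then $P_i\le(dj\Lambda_{j-1})^\kappa$. For
$j=1$, (\ref{eq.check}) holds because $24\Delta\ge18\Delta$. For $j\ge3$
it holds because $\Lambda_{j-1}\ge2(8+j)dj$.

\emph{Type $(2,b)$.} Take $\theta=2^{-2-b}$. Let the first $\kappa-b$
pairs be $(1,M_{b+1})$. For these $P_i\le2^{-b}\Delta$, and
(\ref{eq.check}) holds because $(b+1)(b+10)\le12\cdot2^b$. Let the last
$b$ pairs be $(\lfloor M_b\rfloor+1,\Lambda_2)$. For these
$P_i\le\Delta(2M_b)^b\le\Delta^2\Lambda_1$, and (\ref{eq.check}) holds
because $\Lambda_1\ge2(10+\kappa)\Delta^2$.

Consider the window of Lemma~\ref{lem.window}. By Markov's inequality
$U(\Gamma)>\Gamma^{-1/2}$ has probability at most $K\Gamma^{-1/2}$. We
have $M_b^{-1/2}\le2^{-12\Delta/\kappa}\le2^{-6\kappa}$ and
$\sum_{j\ge2}\Lambda_j^{-1/2}\le2^{-6\kappa}$. So these probabilities,
summed over all thresholds $\Gamma$ used above, total at most
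$K(\kappa+1)2^{-6\kappa}\le1/(4K)$. Also $P(D_0(n)>4K\eps)\le1/(4K)$.
Hence with probability at least $1/(2K)$,
\[
x(0)\le K,\qquad D_0(n)\le4K\eps,\qquad
U(\Gamma)\le\Gamma^{-1/2}\ \mbox{ for all these }\Gamma .
\]
For large $n$ there is an outcome in this event for which the implication
of Lemma~\ref{lem.cascade} holds for each of the finitely many types. The
weights sum to at most one, so for that outcome some type occurs at least
$\theta n$ times. Lemma~\ref{lem.cascade} and~(\ref{eq.check}) give
\[
4K\eps\ \ge\ \eta_K\ \ge\ \Gamma_K^{-1/2}\ \ge\ \Lambda_{m+1}^{-1/2},
\]
and therefore $1/\eps\le\Lambda_{m+1}$.

It remains to take logarithms. Let $\zeta_j=4\kappa\ln\Lambda_j$. For
$j\ge3$ we have
$\ln\zeta_j\le\ln(4\kappa)+2\kappa\ln\Lambda_{j-1}\le\zeta_{j-1}$, and
$\zeta_2\le\Lambda_1^3$. Thus $\Log^{(m)}\Lambda_{m+1}\le\Lambda_1^3$ for
every $m\ge0$, and
\[
\Log^{(m+2)}(1/\eps)\ \le\ \ln(50\Delta)\ \le\ (\beta+3)\ln d+\ln50 .
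\]
The theorem follows since $\ln50<6\ln d$.
\end{proof}

Call a policy \emph{greedy} if it serves a longest accessible queue
whenever that queue is nonempty. Its rule for filling the registers is
arbitrary.

\begin{prop}\label{prop.greedy}
Let $q=1$ and fix $d\ge2$ and $m\ge0$. Let $\beta$ be the lower limit, as
$n\to\infty$, of the least occupancy among greedy policies. Then for all
sufficiently small $\eps$,
\[
\beta\ \ge\ \frac{\ln\ln(1/\eps)}{3\ln\ln\ln(1/\eps)} .
\]
\end{prop}

\begin{proof}
Assume $\beta<\infty$, and let $K=\lfloor\beta\rfloor+2$ and
$\Gamma=32K^2$. In the window of Lemma~\ref{lem.window}, with probability
at least $1/(2K)$ we have $x(0)\le K$, $D_0(n)\le4K\eps$ and
$U(\Gamma)\le1/8$. Whenever a stored queue is longer than $\Gamma$, the
next step contributes to $U(\Gamma)$ with conditional probability at
least $1/2$. By Doob's inequality, with probability $1-o(1)$ the fraction
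of such times is at most $2U(\Gamma)+o(1)$. At all other times the state
is $(N,\infty)$-thin with $N=m\Gamma+1$. Lemma~\ref{lem.cascade} with
$\theta=1/2$ gives $4K\eps\ge512^{-(dN)^{K+1}}$. Hence
$\ln\ln(1/\eps)\le2K\ln K+O(K)$, which implies the claim.
\end{proof}

\section{Steady channels: RES($d,m$)}\label{sec.upper}

The policies of this section and the next assign to each queue $i$ a
fixed integer \emph{offset} $c_i\ge0$. The \emph{height} of the queue is
$h_i=Q_i-c_i$. A slot is a \emph{miss} if no sample has positive height.
We call a policy \emph{regular} if it serves a sample of greatest height
in every slot that is not a miss. For example, LCQ($d$) is regular with
zero offsets.

We now define the reserve policy RES($d,m$). For $\lambda<1/2$ it is
LCQ($d$). For $\lambda\ge1/2$, let $\sigma_0$ be the least power of two
that is at least $\max\{2^{10},1/\eps\}$, and let $\sigma_{i+1}$ be the
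least power of two that is at least $7\ln\sigma_i$. Let $r\le m$ be the
largest integer such that $\sigma_0,\dots,\sigma_r\ge2^{10}$, and put
$s_j=\sigma_{r+1-j}$ and $\delta_j=s_j^{-3}$ for $1\le j\le r+1$. Since
$s_j<14\ln s_{j+1}$ and $e^{s/14}\ge s^6$ for $s\ge2^{10}$,
\begin{equation}\label{eq.scales}
s_1\ge2^{10},\qquad s_{r+1}\ge1/\eps,\qquad
s_j^6\le s_{j+1}\le e^{s_j/7}\quad(1\le j\le r).
\end{equation}
For large $n$, fix disjoint classes $C_1,\dots,C_r$ of queues with
$|C_j|=\lceil\delta_jn\rceil$. Queues in $C_j$ have offset $s_j^2$, and
all other queues have offset zero. Only $r$ registers are used, and
register $j$ always holds a queue of $C_j$. In each slot the policy acts
as follows.
\begin{enumerate}
\item If the first sample belongs to some $C_j$ and has nonnegative
height, it is written to register $j$. We call this a \emph{refresh} of
that register.
\item If the slot is not a miss, a sample of greatest height is served.
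\item If the slot is a miss, the first nonempty queue in registers
$1,\dots,r$ is served, if there is one.
\end{enumerate}

\begin{theorem}\label{thm.upper}
For $q=1$ and all $d\ge2$, $m\ge0$ and $\lambda\in(0,1)$, the occupancy
of RES($d,m$) satisfies
\[
\limsup_{n\to\infty}\,\av{x}\ \le\ \frac{\Log^{(m+2)}(1/\eps)}{\ln d}+13 .
\]
\end{theorem}

We first develop a criterion for regular policies that is valid for every
$q\in(0,1]$. Let $G_k$ be the fraction of queues of height at most $k$,
and for $k\ge0$ let
\[
u_k=1-G_{k-1},\qquad
S_k=\frac1n\sum_i(h_i-k)^+=\sum_{l>k}u_l,\qquad Z=S_0 .
\]
For a process $y$ write $\partial y(t)=n(y(t)-y(t-1))$. The quantity
$nS_k$ rises by one at an arrival to a queue of height at least $k$. Under
a regular policy it falls by one in every slot in which some sample has
height above $k$. By~(\ref{eq.sample}),
\begin{equation}\label{eq.drift}
(1+\lambda)\,E[\partial S_k(t+1)\mid\cF_t]\ \le\
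\lambda u_k(t)-1+G_k(t)^d+o(1).
\end{equation}
Let $\alpha_n=1-(1-q)^n$. Considering only the first sample bounds the
left side of~(\ref{eq.drift}) by $\lambda u_k(t)-\alpha_nu_{k+1}(t)$. As
$S_k(0)=0$ and $S_k\ge0$, summing over time and inducting on $k$ give
\begin{equation}\label{eq.tail}
\frac1t\sum_{s<t}E[u_k(s)]\le(\lambda/\alpha_n)^k
\qquad\mbox{for all }t\ge1,\ k\ge0 .
\end{equation}
In particular, for $\lambda<1/2$ the occupancy of LCQ($d$) is at most one
when $n$ is large.

\begin{lemma}\label{lem.lyap}
Fix integers $r\ge0$ and $T\ge1$, and a number $w\in(0,1/e]$. For each
large $n$ consider a regular policy and functions $W_{-r},\dots,W_{-1}$
of the state that change by at most $1/n$ per step. Let $W_0=Z$ and
$W_1=Z+G_0-w$. Say that $k\le0$ \emph{leads} at time $t$ if
\[
W_k(t)\ge\max_{-r\le l\le1}W_l(t)-n^{-1/4}.
\]
Suppose that, for all large $n$,
$E[\partial W_k(t+T)\mid\cF_t]\le-\eps/4$ whenever $k\le0$ leads at time
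$t$. Then
\[
\limsup_{n\to\infty}\,\av{Z}\le\log_d\ln(1/w)+4 .
\]
\end{lemma}

\begin{proof}
Fix an integer $M\ge2$ and let $w_l=\min\{w^{d^{-l}},1-1/M\}$. Then
$w_0=w$ and $w_l^d\le w_{l-1}$. Extend the given family by
\[
W_k=Z+\sum_{l=0}^{k-1}(G_l-w_l)=S_k+\sum_{l=0}^{k-1}(1-w_l),
\qquad1\le k\le M .
\]
Suppose that $1\le k<M$ and that $W_k(t)$ is within $n^{-1/4}$ of the
maximum of the whole family. Comparing it with its two neighbors gives
$G_{k-1}\ge w_{k-1}-o(1)$ and $G_k\le w_k+o(1)$. These inequalities
persist for $T$ steps, so by~(\ref{eq.drift})
\[
E[\partial W_k(t+T)\mid\cF_t]\le
-\frac{\eps(1-w_{k-1})}{1+\lambda}+o(1)\le-\frac\eps{2M}+o(1).
\]
By hypothesis the same final bound holds for any $k\le0$ that is within
$n^{-1/4}$ of the maximum. For $k=M$ we always have
$E[\partial W_M(t+T)\mid\cF_t]\le u_M(t)+o(1)$.

Define
\[
\Phi=\frac1{\sqrt n}\ln\sum_{k=-r}^Me^{\sqrt n\,W_k},\qquad
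g_k=e^{\sqrt n\,(W_k-\Phi)} .
\]
The weights $g_k$ sum to one and are the partial derivatives of $\Phi$.
Taylor's formula gives
$\partial\Phi(t+1)=\sum_kg_k(t)\,\partial W_k(t+1)+O(n^{-1/2})$. Over $T$
steps each weight changes by a factor $1+o(1)$. If $W_k$ is not within
$n^{-1/4}$ of the maximum, then $g_k\le e^{-n^{1/4}}$. Therefore
\[
E[\partial\Phi(t+T)\mid\cF_t]\ \le\
-\frac\eps{2M}\big(1-g_M(t)\big)+u_M(t)+o(1).
\]
We average over $t$ and use $\Phi\ge Z\ge0$ and~(\ref{eq.tail}) to obtain
\[
\limsup_{n\to\infty}\,\av{1-g_M}\le2M\lambda^M/\eps .
\]
If $Z>W_M$ then $g_M\le1/2$. So by the Cauchy--Schwarz inequality
\[
\av{Z}\le\av{W_M}+\big(2\,\av{Z^2}\,\av{1-g_M}\big)^{1/2}.
\]
Since $Z^2\le\sum_{k\ge1}(2k-1)u_k$, the bound~(\ref{eq.tail}) shows that
$\av{Z^2}$ stays bounded as $n\to\infty$. It also shows that
$\limsup_n\av{S_M}\le\lambda^M/\eps$. We use
$1-w_l\le1-w^{d^{-l}}+1/M$, and let first $n$ and then $M$ tend to
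infinity. This yields
\[
\limsup_{n\to\infty}\,\av{Z}\ \le\
1+\sum_{l\ge0}\min\{1,d^{-l}\ln(1/w)\}\ \le\
1+\lceil\log_d\ln(1/w)\rceil+2 . \qedhere
\]
\end{proof}

We return to RES($d,m$) with $q=1$ and $\lambda\ge1/2$. Let
\[
Y_j=\frac1n\sum_{i\in C_j}\max\{-h_i,0\}
\]
be the deficit of class $j$. For $0\le j\le r$, a \emph{$j$-failure} is a
miss in which the queues in registers $1,\dots,j$ are all empty after any
refresh and before any service. Thus a $0$-failure is simply a miss. Let
$t_0=1$, let $t_l=s_l^5$ for $1\le l\le r$, and let $T=3t_r$.

\begin{lemma}\label{lem.registers}
Let $0\le j\le r$. Suppose that the state at time $t$ guarantees that
$G_0\le\delta_1$ and $Y_l\le\delta_l/2$, $1\le l\le j$, at all times
$t,\dots,t+T$. Then
\[
P(\mbox{step $t+T$ is a $j$-failure}\mid\cF_t)\le3s_{j+1}^{-6}.
\]
\end{lemma}

\begin{proof}
For each $l\le j$ divide the $T$ steps into consecutive \emph{$l$-blocks}
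of $t_l$ steps. These partitions are nested, because the $t_l$ are powers
of two. A $0$-block is \emph{bad} if it is a miss. For $l\ge1$, an
$l$-block is bad if it contains no refresh of register $l$, or if it
contains at least $s_l$ bad $(l-1)$-blocks.

We claim first that, given the history before it, an $l$-block is bad with
probability at most $s_{l+1}^{-6}$. For $l=0$ the probability is at most
$\delta_1^d\le s_1^{-6}$. Let $l\ge1$. At least $\delta_ln/2$ queues of
$C_l$ have nonnegative height, so each step refreshes register $l$ with
conditional probability at least $\delta_l/4$. By induction and a union
bound over sets of $s_l$ sub-blocks, the probability in question is at
most
\[
e^{-\delta_lt_l/4}+(t_ls_l^{-6})^{s_l}\le2e^{-s_l}\le s_{l+1}^{-6},
\]
where the last inequality follows from~(\ref{eq.scales}).

We claim next that if the last of three consecutive $l$-blocks contains an
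$l$-failure, then one of the three is bad. This is clear for $l=0$. Let
$l\ge1$ and suppose that none of the three is bad. The most recent refresh
of register $l$ at the time of the failure then lies in the second or the
third block. At that refresh the stored queue held at least $s_l^2$
packets, and at the failure it is empty. It is served at a nonpositive
height only in $(l-1)$-failures. So the second and third blocks contain at
least $s_l^2$ such failures. By induction, each of them lies in a bad
$(l-1)$-block or in one of the two $(l-1)$-blocks that follow one, and the
bad block in question lies within the three $l$-blocks. Their number is
thus less than $3s_l\cdot3t_{l-1}$. By~(\ref{eq.scales}) this is at most
$s_l^2$, a contradiction.

The lemma follows by applying both claims to the last three $j$-blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
The case $\lambda<1/2$ was settled after~(\ref{eq.tail}), so let
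$\lambda\ge1/2$. We apply Lemma~\ref{lem.lyap} with $w=\delta_1/2$,
$T=3t_r$ and
\[
W_{-j}=Z-\sum_{l=1}^j(Y_l-\delta_l/8),\qquad0\le j\le r .
\]
Up to a constant, $nW_{-j}$ is the sum of $h_i$ over
$C_1\cup\dots\cup C_j$ plus the sum of $h_i^+$ over the remaining queues.

Suppose that $-j$ leads at time $t$. Note that
$\sum_{i\ge l}\delta_i\le2\delta_l$. Comparison with $W_1$ gives
$G_0\le3\delta_1/4+o(1)$. For $1\le l\le j$, comparison with $W_{-l+1}$
gives $Y_l\le\delta_l/4+o(1)$. If $j<r$, comparison with $W_{-j-1}$ gives
$Y_{j+1}\ge\delta_{j+1}/8-o(1)$. Each of these quantities changes by at
most $T/n$ in $T$ steps. So for large $n$ Lemma~\ref{lem.registers}
applies. Moreover, a queue of $C_{j+1}$ has height at least $-s_{j+1}^2$.
So if $j<r$, then throughout these steps at least $ns_{j+1}^{-5}/16$
queues of $C_{j+1}$ have negative height.

An arrival raises $nW_{-j}$ by at most one, and leaves it unchanged if it
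joins one of the queues just mentioned. A slot never raises $nW_{-j}$, and
lowers it by one unless the slot is a $j$-failure. Since
$\lambda/(1+\lambda)\ge1/3$,
\[
E[\partial W_{-j}(t+T)\mid\cF_t]\ \le\
-\frac{\eps}{1+\lambda}+3s_{j+1}^{-6}-1\{j<r\}\,\frac{s_{j+1}^{-5}}{48}.
\]
For $j<r$ the last two terms have a negative sum, as $s_{j+1}\ge2^{10}$.
For $j=r$ we have $3s_{r+1}^{-6}\le\eps/4$ by~(\ref{eq.scales}). The
hypothesis of Lemma~\ref{lem.lyap} therefore holds. The average offset
tends to $\sum_{j\le r}1/s_j<1$, and $x\le Z+n^{-1}\sum_ic_i$. Hence
\begin{equation}\label{eq.final}
\limsup_{n\to\infty}\,\av{x}\le\log_d\ln(2s_1^3)+5 .
\end{equation}

If $r<m$ then $7\ln s_1\le\sigma_{r+1}\le2^9$. In that case
$\ln(2s_1^3)\le2^8$, and the right side of~(\ref{eq.final}) is at most
$13$. Suppose finally that $r=m$. We have $\sigma_0\le512/\eps$. If
$\sigma_i\le512\Log^{(i)}(1/\eps)$, then
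$\ln\sigma_i\le8\Log^{(i+1)}(1/\eps)$, and so
$\sigma_{i+1}\le14\ln\sigma_i\le512\Log^{(i+1)}(1/\eps)$. By induction
\[
\ln(2s_1^3)\le4\ln\sigma_m\le32\Log^{(m+1)}(1/\eps),
\]
and the right side of~(\ref{eq.final}) is at most
$\Log^{(m+2)}(1/\eps)/\ln d+10$.
\end{proof}

\section{Fading channels}\label{sec.fading}

When $q<1$, all stored queues are disconnected in a given slot with
probability at least $(1-q)^m$, however long they are. This limits the
value of a register.

\begin{theorem}\label{thm.fading}
For $q\in(0,1)$ and all $d\ge2$, $m\ge0$ and $\lambda\in(0,1)$,
\[
\log_d^+\frac{\ln(1/\eps)}{1+m\ln\frac1{1-q}}-3
\ \le\ \liminf_{n\to\infty}B_n\ \le\ \limsup_{n\to\infty}B_n\ \le\
\log_d^+\frac{\ln(1/\eps)}{1+mq}+9 .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Consider a policy with finite occupancy. Choose
horizons $t\to\infty$ along which $E[x(t)]$ is bounded and
$t^{-1}\sum_{s<t}E[F_k(s)]$ converges for every $k$, say to $\bar F_k$.
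Along these horizons, services at lengths above $k$ have the same rate as
arrivals at lengths $k$ or more. The fraction of slots without such a
service is therefore $\eps+\lambda\bar F_{k-1}$, where $\bar F_{-1}=0$. No
such service is possible if all stored queues are disconnected and all
samples have length at most $k$. By~(\ref{eq.sample}) and Jensen's
inequality,
\[
\eps+\lambda\bar F_{k-1}\ge(1-q)^m\bar F_k^{\,d}-o(1).
\]
The occupancy is at least $\sum_{k\ge0}(1-\bar F_k)$.

Now take policies whose occupancies approach $\liminf B_n$, and pass to a
subsequence of $n$ along which each $\bar F_k$ converges. We keep the same
notation for the limits. Let $\gamma=1+m\ln\frac1{1-q}$ and
$z_k=\max\{\bar F_k,\eps\}$. Then $z_{-1}=\eps$ and
$z_k^d\le e^\gamma z_{k-1}$, so by induction
$z_k\le e^\gamma\eps^{d^{-k-1}}$. Let
$J=\lfloor\log_d(\gamma^{-1}\ln(1/\eps))\rfloor$. The bound is trivial if
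$J\le1$. Otherwise, for $1\le i\le J-1$,
\[
z_{J-1-i}\le e^{\gamma(1-d^i)}\le e^{1-2^i}.
\]
These numbers sum to less than one. Hence
$\liminf B_n\ge\sum_{k=0}^{J-2}(1-z_k)\ge J-2$, as required.

\emph{Upper bound.} By~(\ref{eq.tail}) we may assume $\lambda\ge1/2$. Let
$a=\frac12e^{-mq/6}$, let $r\ge0$ be the least integer with
$a^{d^r}\le\eps$, and give every queue the offset $r$. In a miss, the
policy serves a connected stored queue of positive height if there is one.
In all other cases it serves a longest sample, if that sample is nonempty.
It then stores as many distinct accessible queues of positive height as it
can. This policy is regular.

We apply Lemma~\ref{lem.lyap} with $w=1/4$ and
\[
W_{-j}=Z-\sum_{l=1}^j\Big(G_{-l}-\tfrac12a^{d^{l-1}}\Big),
\qquad0\le j\le r,
\]
and with $T$ so large that $(8/9)^{T-1}4^m\le1$. Up to a constant,
$nW_{-j}=\sum_i(h_i+j)^+$. Suppose that $-j$ leads at time $t$. Let
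$\phi_j$ be the probability, given $\cF_t$ and given that step $t+T$ is a
slot, that this slot serves no queue of height above $-j$. We claim that
\begin{equation}\label{eq.phi}
\phi_j\le\tfrac14a^{d^j}+o(1).
\end{equation}
For $j\ge1$, comparison with $W_{-j+1}$ gives
$G_{-j}\le\frac12a^{d^{j-1}}+o(1)$. The policy serves a queue of height
above $-j$ whenever it samples one, so~(\ref{eq.phi}) follows
from~(\ref{eq.sample}).

For $j=0$, comparison with $W_1$ gives $G_0\le1/4+o(1)$ throughout the $T$
steps. In particular $\phi_0\le1/16+o(1)$. Let $R$ be the number of
distinct stored queues of positive height. Arrivals do not lower $R$. A
slot lowers it by at most one, and only if the slot is a miss or samples a
stored queue; this has probability at most $1/16+o(1)$. If $R<m$, a slot
raises $R$ when its first two samples are distinct and have positive
height and no stored queue is sampled; this has probability at least
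$9/16-o(1)$. So for large $n$ one step multiplies the conditional mean of
$4^{m-R}$ by at most $8/9$ if $R<m$, and takes it to at most $8/9+1/3$ if
$R=m$. In both cases
\[
E[4^{m-R(s+1)}\mid\cF_s]\le\tfrac89\,4^{m-R(s)}+\tfrac13,
\qquad t\le s<t+T .
\]
By the choice of $T$, $E[4^{m-R(t+T-1)}\mid\cF_t]\le4$. A queue of
positive height is served whenever one of the $R$ stored ones is
connected, so
\[
\phi_0\le E[(1-q)^{R(t+T-1)}\mid\cF_t]\le4e^{-mq}.
\]
The geometric mean of the two bounds on $\phi_0$, with weights $5/6$ and
$1/6$, is $a/4+o(1)$. This proves~(\ref{eq.phi}).

Counting arrivals and services now gives
\[
(1+\lambda)\,E[\partial W_{-j}(t+T)\mid\cF_t]\le
-\eps-\lambda G_{-j-1}(t)+\phi_j+o(1).
\]
If $j<r$, comparison with $W_{-j-1}$ gives
$\lambda G_{-j-1}(t)\ge\frac14a^{d^j}-o(1)$. If $j=r$, then
$\phi_r\le\eps/4+o(1)$. In either case the right side is at most
$-3\eps/4+o(1)$, so Lemma~\ref{lem.lyap} applies and
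\[
\limsup_{n\to\infty}\,\av{x}\le r+\log_d\ln4+4\le r+5 .
\]
Finally $\ln(1/a)\ge(1+mq)/6$, whence
$r\le\log_d^+\big(\ln(1/\eps)/(1+mq)\big)+4$.
\end{proof}

\section{Final remarks}\label{sec.final}

The constants in our theorems do not depend on $m$, so they also show how
much memory keeps the limiting occupancy bounded as $\lambda\to1$ with
$d\ge2$ and $q$ fixed. Let $\log^*y$ be the number of times that $\Log$
must be applied to $y$ to reach one. With steady channels, bounded
occupancy is achievable if and only if $m\ge\log^*(1/\eps)-O(1)$. With
fading channels it is achievable if and only if $m+1\ge c\ln(1/\eps)$ for
some $c>0$.

All results take $n\to\infty$ at a fixed load, and we have not estimated
how large $n$ must be. The additive constants have not been optimized. As
they stand, the bounds separate different values of $m$ only at loads
extremely close to one. The policy RES($d,m$) uses the value of $\lambda$,
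and it lowers the mean at the expense of a small fraction of queues, whose
offsets are as large as order $\ln^2(1/\eps)$.

The lower bounds rely on samples being uniform, and they do not apply to
schedulers that choose which queues to sample. The case $d=1$ is not
covered. Neither are channels that stay connected for many consecutive
slots, which lie between the two regimes studied here.

\end{document}
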